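# Limits of Greedy Selection and LP Rounding for Maximum Rank k-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum rank k-matching problem asks for k hyperedges of an r-uniform hypergraph, together with pairwise disjoint subsets of them whose common size, the *rank*, is as large as possible. Sherman proved that a greedy algorithm approximates the rank within 1/2, and that a natural LP relaxation has integrality gap 1/2. For linear hypergraphs he proved that the gap tends to 1 − 1/e.

We construct instances on which the greedy algorithm achieves a ratio of at most 1/2 + ε however it breaks ties. This answers a question left open by Sherman. We then study the integrality gap when any two hyperedges share at most s items. For large r and $500\sqrt{r\ln r}\le s\le r$, the gap is $1-1/e-\Theta(s/r)$. The rounding procedure behind this result works for every s ≥ 1 whenever the LP is feasible. For linear hypergraphs it reduces the additive loss in rank from $O(\sqrt{r\ln r})$ to O(1).

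## 1 Introduction

Let $\mathcal H(I,\mathcal A)$ be an r-uniform hypergraph, with items I and hyperedges $\mathcal A$. The *rank* φ(S) of a family $S\subseteq\mathcal A$ is the largest t such that every A ∈ S can be allocated t of its own items, with no item allocated twice. An instance $(I,\mathcal A,k)$ of the *r-MRkM problem* asks for a family of size k and maximum rank. It is *perfect* if it contains k disjoint hyperedges.

The problem was introduced by Sherman [She14], who studied two approaches to it. The algorithm *Greedy* starts from the empty family and, k times, adds a hyperedge that leaves the rank as large as possible. The *LP relaxation* asks for weights $w_A\ge0$ such that

$$\sum_{A\in\mathcal A}w_A=k,\qquad \sum_{A\ni i}w_A\le1\quad\text{for all } i\in I .$$

Its *integrality gap* on a class of instances is the infimum of (optimal rank)/r over the instances in the class for which it is feasible.

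We ask how far each approach can be taken. We say that a hypergraph has *overlap at most s* if any two distinct hyperedges share at most s items. Linear hypergraphs are those of overlap at most 1. Throughout, α := 1 − 1/e.

### 1.1 Related Work

Sherman showed that Greedy is a 1/2-approximation algorithm. He also observed that Feige's theorem on max coverage [Fei98] makes any constant ratio above α NP-hard. His tight example for Greedy depends on unfavorable tie-breaking, and his Remark 3.8 asks for the approximation ratio when ties are broken in favor of larger coverage.

For the LP, he proved a gap of 1/2, using an example of overlap r − 1. For linear hypergraphs he rounded any feasible solution to rank $\alpha r-O(\sqrt{r\ln r})$, and showed that the constant α cannot be increased. His results do not address the overlaps in between.

The fractional version of the rank is known in committee elections as *maximin support*. The corresponding greedy algorithm is the maximin support method of Sánchez-Fernández et al. [SFFB24], which Cevallos and Stewart [CS21] proved to be a 2-approximation. We are not aware of an earlier example showing that this factor is tight. Davies, Guruswami and Ren [DGR25] study a bicriteria version of set packing, in which both the number of sets and the fraction kept of each set are relaxed.

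### 1.2 Our Results

In Section 3 we show that no tie-breaking rule improves Greedy, even a rule with unlimited computational power.

**Theorem 1.1.** *For every ε > 0 there are r-MRkM instances of overlap at most εr, for suitable r, of each of the following two kinds.*

1. *The optimal rank is at least (1 − ε)r, and every execution of Greedy ends with rank at most (1/2 + ε)r.*
2. *The instance is perfect, and it contains a matching such that every execution of Greedy that begins with this matching ends with rank at most (1/2 + ε)r.*

A hyperedge disjoint from all earlier ones is an optimal choice for both rank and coverage. Hence the algorithm of Sherman's Remark 3.8 has ratio exactly 1/2, even on perfect instances. Also, the rank is the integer part of the maximin support, so the maximin support method is one way of breaking ties. Its factor of 2 is therefore tight.

In Section 4 we treat the LP relaxation.

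**Theorem 1.2.** *There is an absolute constant C for which the following hold.*

1. *Let 1 ≤ s ≤ r. If an r-MRkM instance of overlap at most s has a feasible LP, then it has a solution of rank at least αr − Cs. Such a solution can be found in expected polynomial time.*
2. *Let r be sufficiently large and $500\sqrt{r\ln r}\le s\le r$. There is an r-MRkM instance of overlap at most s with a feasible LP, in which every solution has rank at most αr − s/100.*

Thus the guarantee (α − o(1))r extends from linear hypergraphs to overlap s exactly when s = o(r). The second part is a statement about the LP, and makes no hardness claim for other algorithms.

## 2 Preliminaries

Write I(T) for the union of a family T, and let cov(T) := |I(T)|/r. For Q ⊆ T let

$$\mathrm{priv}_T(Q):=\mathrm{cov}(T)-\mathrm{cov}(T\setminus Q).$$

We abbreviate the addition and removal of one hyperedge by S + A and S − A.

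### 2.1 Hall's Condition and Deficiency

By Hall's theorem [She14, Lemma 2.1], φ(S) ≥ t if and only if |I(T)| ≥ t|T| for all T ⊆ S. To measure the failure of this condition, define

$$v_\lambda(T):=\lambda|T|-\mathrm{cov}(T),\qquad \mathrm{def}_\lambda(S):=\max_{T\subseteq S}v_\lambda(T).$$

If λr is an integer, then φ(S) ≥ λr is equivalent to $\mathrm{def}_\lambda(S)=0$.

The function $v_\lambda$ is supermodular, so its maximizers within S are closed under intersection. Let $T_\lambda(S)$ be the smallest one. Then $A\in T_\lambda(S)$ if and only if $\mathrm{def}_\lambda(S)>\mathrm{def}_\lambda(S-A)$.

**Lemma 2.1.** *If A ∈ S′ ⊆ S, then*

$$\mathrm{def}_\lambda(S)-\mathrm{def}_\lambda(S-A)\ \ge\ \mathrm{def}_\lambda(S')-\mathrm{def}_\lambda(S'-A).$$

*Proof.* Let X and Y be maximizers within S′ and S − A. Then X ∪ Y ⊆ S and X ∩ Y ⊆ S′ − A, and the claim follows from supermodularity. □

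### 2.2 Removing a Hyperedge

Removing a hyperedge from a barely deficient family may reduce its deficiency by very little. When overlaps are small, raising λ slightly eliminates this difficulty.

**Lemma 2.2.** *Suppose the overlap is at most δr. If $A\in T=T_\lambda(S)$, then*

$$\mathrm{def}_{\lambda+\delta}(S)-\mathrm{def}_{\lambda+\delta}(S-A)\ \ge\ \lambda-\mathrm{priv}_T(A).$$

*Proof.* By Lemma 2.1 it suffices to prove this with T in place of S. Let Y maximize $v_{\lambda+\delta}$ within T − A, and set Q := (T − A) \ Y. Since T maximizes $v_\lambda$, we have $\mathrm{priv}_T(Q)\le\lambda|Q|$. The overlap bound gives

$$\mathrm{priv}_T(Q+A)\le \mathrm{priv}_T(A)+\mathrm{priv}_T(Q)+\delta|Q|.$$

The difference of the two deficiencies is therefore at least

$$v_{\lambda+\delta}(T)-v_{\lambda+\delta}(Y)=(\lambda+\delta)(|Q|+1)-\mathrm{priv}_T(Q+A)\ge\lambda-\mathrm{priv}_T(A).\qquad\square$$

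## 3 The Greedy Approach

We first build a non-uniform hypergraph of *good* and *bad* hyperedges. The bad ones decrease slowly in size, and the next bad hyperedge is always a strictly better choice than any good one. We then make the hypergraph uniform.

Sizes are given as measures. All of them are rational, and at the end a set of measure 1 will consist of r items.

### 3.1 The Construction

Fix an integer J ≥ 12 and a complete binary tree of height J − 1. Place J good hyperedges at each leaf. These are pairwise disjoint sets of measure 1, and there are $k_0:=J2^{J-1}$ of them. A node of height j has $q_j:=J2^j$ good hyperedges below it.

At each node of height j ≥ 1 place $2^j$ bad hyperedges, numbered

$$n=(j-1)2^j+1,\ \dots,\ j2^j .$$

Number n consists of a $1/(q_j+n)$ fraction of every good hyperedge below the node. We make each good hyperedge a product space, so that membership in different bad hyperedges is independent within it. In total there are $(1-1/J)k_0$ bad hyperedges. Any two hyperedges intersect in measure at most 1/J.

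Bad hyperedge number n at height j has measure $q_j/(q_j+n)$. These values strictly decrease in the lexicographic order of (j, n). List them as $\lambda_1>\dots>\lambda_L$, and put $\lambda_0:=1$. Then $\lambda_L=J/(2J-1)$, and

$$\lambda_\ell=\frac{q_j}{q_j+n}\quad\Longrightarrow\quad\lambda_{\ell-1}=\frac{q_j}{q_j+n-1}.\tag{1}$$

Let $\mathcal B_\ell$ be the family of bad hyperedges of measure at least $\lambda_\ell$. At *stage ℓ*, an item is *owned* by the smallest member of $\mathcal B_\ell$ that contains it. If there is none, it is owned by its good hyperedge. This is the replacement rule familiar from reservoir sampling.

**Claim 3.1.** *At stage ℓ, every good hyperedge and every member of $\mathcal B_\ell$ owns measure exactly $\lambda_\ell$.*

*Proof.* This is clear at stage 0. In passing to stage ℓ, each new bad hyperedge owns all of itself. Every item lies below exactly one node of the relevant height j. By independence, each previously owned set shrinks by the factor $1-1/(q_j+n)$, which equals $\lambda_\ell/\lambda_{\ell-1}$ by (1). □

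Finally, let β := 4/(J + 4), so that 3/J ≤ β ≤ 1/4. From each good hyperedge delete measure β of the items it owns at stage L. The bad hyperedges are unaffected.

**Lemma 3.2.** *There is γ > 0, depending only on J, with the following property. For every 1 ≤ ℓ ≤ L and every hyperedge $E\notin\mathcal B_\ell$, some $T\subseteq\mathcal B_{\ell-1}+E$ satisfies $\mathrm{cov}(T)\le\lambda_\ell|T|-\gamma$.*

*Proof.* If E is bad, its measure is less than $\lambda_\ell$, and we take T = {E}.

Suppose E is good, and let j be the height associated with $\lambda_\ell$. Let T consist of E and the members of $\mathcal B_{\ell-1}$ placed at ancestors of its leaf. These have height at most j, so $|T|\le2^{j+1}$.

At stage ℓ − 1, every item of I(T) is owned by a member of T. Indeed, a bad hyperedge meeting E lies at an ancestor of its leaf. Likewise, an item of a bad hyperedge at a node u is owned by a hyperedge at u or at an ancestor of u.

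By Claim 3.1 and the bound $\lambda_{\ell-1}-\lambda_\ell\le1/q_j$,

$$\mathrm{cov}(T)=\lambda_{\ell-1}|T|-\beta\le\lambda_\ell|T|+\frac{2^{j+1}}{q_j}-\beta\le\lambda_\ell|T|-\frac1J .$$

There are finitely many pairs (ℓ, E), so one γ > 0 serves for all of them. □

### 3.2 Making the Instance Uniform

Take $M>2LJ^2/\gamma$ disjoint copies of the construction, and set $k:=Mk_0$. Add one common pool of new items, of measure J. Identify the pool with $[J]^{\mathcal A}$, where $\mathcal A$ is the set of hyperedges of all the copies.

Pad each hyperedge E up to measure 1, using pool items whose E-coordinate is 1. Two paddings intersect in measure at most 1/J. Choose r so that all the measures involved are multiples of 1/r. We obtain an r-uniform instance of overlap at most 2r/J. Its good hyperedges form a solution of rank at least (1 − β)r.

Fix any execution of Greedy. Let $S_0:=\emptyset$, and for ℓ ≥ 1 let $S_\ell$ be the last family in the execution whose rank is at least $\lambda_\ell r$.

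**Lemma 3.3.** *For every ℓ ≤ L we have $|S_\ell|<k$. In all but at most ℓJ/γ copies, the hyperedges of $S_\ell$ are exactly $\mathcal B_\ell$.*

*Proof.* We use induction on ℓ, the case ℓ = 0 being trivial. Consider the copies in which $S_{\ell-1}$ is exactly $\mathcal B_{\ell-1}$.

In at most J/γ of them does $S_\ell$ contain a hyperedge outside $\mathcal B_\ell$. Otherwise, let T be the union of the families given by Lemma 3.2 in those copies. Even with the whole pool, T covers less than $\lambda_\ell|T|$, which contradicts the rank of $S_\ell$. It follows that

$$|S_\ell|\le(1-1/J)Mk_0+2k_0LJ/\gamma<k .$$

The execution therefore takes another step, in which the rank drops below $\lambda_\ell r$. By the greedy rule, no hyperedge can be added to $S_\ell$ without such a drop.

In each remaining copy under consideration, the hyperedges of $S_\ell$ form a subfamily of $\mathcal B_\ell$. If one were missing, we could add it and reallocate that copy according to ownership at stage ℓ. This uses no pool items and keeps the rank at least $\lambda_\ell r$, a contradiction. □

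*Proof of Theorem 1.1.* Since $|S_L|<k$, every execution ends with rank below rJ/(2J − 1). Taking J large proves the first part.

For the second part, let $\ell_0$ be the last stage of height 4, so that $\lambda_{\ell_0}=J/(J+4)=1-\beta$. Replace every member of $\mathcal B_{\ell_0}$ by the set it owns at stage $\ell_0$, and pad all hyperedges only up to measure 1 − β. The good hyperedges now receive no padding, so the instance is perfect. The copies of $\mathcal B_{\ell_0}$ also form a matching.

Ownership at later stages is unchanged, and Lemma 3.2 still holds for $\ell>\ell_0$ because hyperedges have only shrunk. For an execution that begins with this matching, we can therefore start the induction of Lemma 3.3 at $\ell_0$. The final rank is less than a fraction $\lambda_L/(1-\beta)$ of the hyperedge size, and this fraction tends to 1/2. □

## 4 Hypergraphs with Small Overlap

We round the LP by letting hyperedges arrive at random times and keeping those that fit. Some parts of the hypergraph fill up early and others late. Bounding these deviations in the worst case, as in [She14], loses at least order $\sqrt{s/r}$. We will show that the early and late deviations cancel to first order.

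### 4.1 The Rounding Procedure

Set δ := s/r. The procedure uses two absolute constants K and $\Delta_1\le0.01$, which are fixed at the end of Section 4.3. We may assume that δ is sufficiently small in terms of them, since otherwise Theorem 1.2(1) is trivial for large C. Constants hidden in O(·) do not depend on K or $\Delta_1$. Put

$$\lambda:=\frac{\lfloor(\alpha-K\delta)r\rfloor}{r},\qquad\text{so that}\qquad K\delta\le\alpha-\lambda\le(K+1)\delta .$$

Let w be a fractional solution, and discard the hyperedges of weight zero. As in [She14], hyperedges of weight close to 1 need separate treatment. Call A *heavy* if $w_A>0.9$, and *light* otherwise.

1. Give each light A an independent arrival time, uniform in $[0,1/w_A]$.
2. Go through the hyperedges that arrive by time $1+\Delta_1$, in order. Keep each one whose addition leaves the rank of the kept family at least λr.
3. Add every heavy hyperedge that has at least 2r/3 items outside all the hyperedges considered in step 2.

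Heavy hyperedges are pairwise disjoint and 2/3 > λ, so the resulting family has rank at least λr. It remains to bound its size.

**Lemma 4.1.** *A heavy hyperedge A is added with probability at least $w_A$.*

*Proof.* Let $y:=1-w_A<0.1$, and let X be the sum of |A ∩ B|/r over the hyperedges B considered in step 2. The LP constraints give E[X] ≤ 1.01y and Var[X] ≤ 1.01δy. Hence Pr[X > 1/3] ≤ 9E[X²] ≤ y for small δ. □

Let κ be the total weight of the light hyperedges. The next two subsections prove the following statement, and only light hyperedges appear in its proof.

**Proposition 4.2.** *The expected number of hyperedges kept in step 2 is at least κ.*

### 4.2 Shares and Their Concentration

For 0 < τ ≤ 1.01, let $S_\tau$ be the family of all hyperedges that have arrived by time τ, whether kept or not. It contains each A independently with probability $\tau w_A$. For any function F of families, differentiating the multilinear polynomial $\mathbb E F(S_\tau)$ gives the Margulis–Russo formula

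$$\frac{d}{d\tau}\mathbb E F(S_\tau)=\frac1\tau\,\mathbb E\sum_{A\in S_\tau}\big(F(S_\tau)-F(S_\tau-A)\big).\tag{2}$$

We use the fair contention resolution rule of Feige and Vondrák [FV10], in the fractional form described in [She14, Section 6.2]. Suppose players request an item independently, with probabilities $\pi_B$. The rule divides the whole item among the requesting players, if there are any. Conditioned on requesting it, each player receives an expected fraction of exactly $\big(1-\prod_B(1-\pi_B)\big)/\sum_B\pi_B$.

For $A\in S_\tau$ define three quantities, each normalized by r:

- $p_A$ is the number of items of A that lie in no other member of $S_\tau$.
- $h_A$ is the amount A receives if each item is divided equally among the members of $S_\tau$ containing it.
- $f_A$ is the amount A receives under the fair contention resolution rule, with $\pi_B=\tau w_B$.

A bar denotes expectation conditioned on $A\in S_\tau$. Let $Z_A$ be the largest of $|p_A-\bar p_A|$, $|h_A-\bar h_A|$ and $|f_A-\bar f_A|$.

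**Lemma 4.3.** *For all z > 0 we have $\Pr[Z_A>z\mid A\in S_\tau]\le6e^{-z^2/(3\delta)}$.*

*Proof.* Adding or removing B changes each of the three quantities by at most $c_B:=|A\cap B|/r\le\delta$. Their Doob martingales therefore have increments at most δ, and total conditional variance at most $\sum_B\tau w_Bc_B^2\le1.01\delta$.

By Freedman's inequality [Fre75], a martingale with increments at most δ and total conditional variance at most V deviates by z with probability at most $2\exp(-z^2/(2V+2\delta z/3))$. Since $Z_A\le1$, the claim follows. □

The means are close to their Poisson values unless the LP has slack or large weights. Both of these increase the expected coverage, as we now show. Define

$$\ell_i:=\sum_{B\ni i}w_B,\qquad q_i:=\sum_{B\ni i}w_B^2,\qquad \gamma_A:=w_A+\frac1r\sum_{i\in A}(1-\ell_i+q_i),$$

$$\alpha_\tau:=\frac{1-e^{-\tau}}{\tau},\qquad G(\tau):=\mathbb E\,\mathrm{cov}(S_\tau)-(1-e^{-\tau})\kappa .$$

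The expected surplus at time 1 is

$$W:=\mathbb E\,\mathrm{cov}(S_1)-\lambda\kappa=(\alpha-\lambda)\kappa+G(1).$$

**Lemma 4.4.**

1. *$\bar p_A=e^{-\tau}+O(\gamma_A)$ and $\bar h_A=\alpha_\tau+O(\gamma_A)$.*
2. *The numbers $g_A:=\bar f_A-\alpha_\tau$ are nonnegative, and $\mathbb E\sum_{A\in S_\tau}g_A=G(\tau)$.*
3. *$\sum_Aw_A\gamma_A\le6e\,G(1)$.*
4. *$G(\tau)=G(1)+O(|\tau-1|W)$.*

*Proof.* For i ∈ A and 0 ≤ u ≤ 1.01,

$$\prod_{B\ni i,\,B\ne A}(1-uw_B)=e^{-u}+O(w_A+1-\ell_i+q_i).$$

Averaging over i ∈ A at u = τ gives $\bar p_A$. Averaging also over u ∈ [0, τ] gives $\bar h_A$. This proves the first statement.

The expected fair share of item i is at least $(1-e^{-\tau\ell_i})/(\tau\ell_i)\ge\alpha_\tau$. Since $\sum_{A\in S_\tau}f_A=\mathrm{cov}(S_\tau)$, the second statement follows.

For the third, use $\prod_{B\ni i}(1-w_B)\le e^{-\ell_i-q_i/2}$ and $\sum_i\ell_i=r\kappa$ to get

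$$rG(1)\ge\sum_i\Big(1-e^{-\ell_i}-\alpha\ell_i+e^{-\ell_i}(1-e^{-q_i/2})\Big)\ge\sum_i\Big(\frac{\ell_i(1-\ell_i)}{2e}+\frac{q_i}{3e}\Big).$$

Here we used that $1-e^{-\ell}-\alpha\ell$ vanishes at 0 and 1 and has second derivative at most −1/e between them. On the other hand, $r\sum_Aw_A\gamma_A\le\sum_i\big(\ell_i(1-\ell_i)+2q_i\big)$.

Finally, (2) gives $G'(\tau)=\sum_Aw_A(\bar p_A-e^{-\tau})$, which is O(W) by the first and third statements. □

### 4.3 Counting the Kept Hyperedges

Split $S_\tau$ into its *poor* part $P_\tau:=T_\lambda(S_\tau)$ and its *rich* part $R_\tau:=S_\tau\setminus P_\tau$. Comparing $P_\tau$ with ∅ and with $S_\tau$ gives

$$\mathrm{cov}(P_\tau)\le\lambda|P_\tau|,\qquad \mathrm{priv}_{S_\tau}(R_\tau)\ge\lambda|R_\tau|.\tag{3}$$

A hyperedge that is rich upon arrival does not increase the deficiency of $S_\tau$. By Lemma 2.1 it does not increase the deficiency of the kept family either, so it is kept. Such hyperedges arrive at the rate

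$$a(\tau):=\sum_Aw_A\Pr[A\in R_\tau\mid A\in S_\tau]=\frac{\mathbb E|R_\tau|}{\tau}.$$

This rate is nonincreasing in τ, again by Lemma 2.1. Let $N(\Delta):=\int_0^{1+\Delta}a(\tau)\,d\tau$. Our goal is $N(\Delta_1)\ge\kappa$, and since $\mathbb E|S_\tau|=\tau\kappa$,

$$N(\Delta)-\kappa=\int_1^{1+\Delta}\frac{\mathbb E|R_\tau|}{\tau}\,d\tau-\int_0^1\frac{\mathbb E|P_\tau|}{\tau}\,d\tau.\tag{4}$$

Let $M_\tau:=P_\tau$ for τ ≤ 1 and $M_\tau:=R_\tau$ for τ > 1. Let $\Lambda_\tau$ be the number of items, divided by r, that lie in exactly one poor hyperedge and in at least one rich hyperedge. Define the unused surplus and the error term by

$$H(\tau):=\mathbb E\big[\mathrm{priv}_{S_\tau}(R_\tau)-\lambda|R_\tau|\big],\qquad \mathrm{err}(\tau):=\frac1\tau\,\mathbb E\Big[\Lambda_\tau+\sum_{A\in M_\tau}|p_A-1/e|\Big].$$

Put b := λ − 1/e, which exceeds 1/4 for small δ.

**Lemma 4.5.** *For 0 ≤ Δ ≤ 0.01,*

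$$b\,(N(\Delta)-\kappa)\ \ge\ W-H(1+\Delta)-2\delta\kappa-\int_0^{1+\Delta}\mathrm{err}(\tau)\,d\tau .$$

*Proof.* Let $D(\tau):=\mathbb E\,\mathrm{def}_{\lambda+\delta}(S_\tau)$ and $V(\tau):=\mathbb E\,v_\lambda(S_\tau)$. Observe that

$$\sum_{A\in P_\tau}\mathrm{priv}_{P_\tau}(A)=\sum_{A\in P_\tau}p_A+\Lambda_\tau .$$

By (2) and Lemma 2.2,

$$D'(\tau)\ge\frac1\tau\,\mathbb E\Big[\sum_{A\in P_\tau}(\lambda-p_A)-\Lambda_\tau\Big],\qquad V'(\tau)=\frac1\tau\,\mathbb E\sum_{A\in S_\tau}(\lambda-p_A).$$

Consequently

$$D'(\tau)\ge\begin{cases}b\,\mathbb E|P_\tau|/\tau-\mathrm{err}(\tau)&\text{if }\tau\le1,\\[2pt] V'(\tau)-b\,\mathbb E|R_\tau|/\tau-\mathrm{err}(\tau)&\text{if }\tau>1.\end{cases}$$

Integrating, and using (4), D(0) = 0 and V(1) = −W, we obtain

$$D(1+\Delta)\ge V(1+\Delta)+W-b\,(N(\Delta)-\kappa)-\int_0^{1+\Delta}\mathrm{err}(\tau)\,d\tau.$$

Now $\mathrm{def}_{\lambda+\delta}(S)\le\mathrm{def}_\lambda(S)+\delta|S|$ and $\mathbb E\,\mathrm{def}_\lambda(S_\tau)=V(\tau)+H(\tau)$. Hence D(1 + Δ) ≤ V(1 + Δ) + H(1 + Δ) + 2δκ, and the lemma follows. □

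**Lemma 4.6.** *For $\delta^{1/3}\le\Delta\le0.01$,*

$$\int_0^{1+\Delta}\mathrm{err}(\tau)\,d\tau=O(\delta\kappa+\Delta W),\qquad H(1+\Delta)\le G(1)+O(\delta\kappa+\Delta W).$$

*Proof.* Write η := |τ − 1| and $Y_\tau:=\sum_{A\in S_\tau}(Z_A-\eta/8)_+$. By Lemma 4.3, there is an absolute c > 0 such that

$$\mathbb EY_\tau/\tau=O(\psi(\tau)),\qquad\text{where}\qquad\psi(\tau):=\kappa\sqrt\delta\,e^{-c\eta^2/\delta}.$$

Note that $\int\psi\,d\tau=O(\delta\kappa)$.

*The size of $M_\tau$.* If τ ≤ 1, then $\alpha_\tau\ge\alpha+\eta/4$, so $f_A\ge\lambda+\eta/4-Z_A$. By (3), $\sum_{A\in P_\tau}f_A\le\lambda|P_\tau|$. Therefore $\eta|P_\tau|/8\le Y_\tau$.

If τ > 1 and $\eta\ge\sqrt\delta$, then $\alpha_\tau\le\alpha-0.26\eta\le\lambda-\eta/4$. Together with (3), this gives

$$0\le\mathrm{priv}_{S_\tau}(R_\tau)-\lambda|R_\tau|\le\sum_{A\in R_\tau}(f_A-\lambda)\le\sum_{A\in S_\tau}g_A+Y_\tau-\frac\eta8|R_\tau|.\tag{5}$$

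Taking expectations in (5) at τ = 1 + Δ and applying Lemma 4.4 proves the bound on H.

For $\eta<\sqrt\delta$ we use the trivial bound $\mathbb E|M_\tau|\le\tau\kappa$. In all three cases,

$$\eta\,\mathbb E|M_\tau|/\tau=O\big(\psi(\tau)+W\cdot\mathbf 1[\tau>1]\big).\tag{6}$$

*The term $\Lambda_\tau$.* Under equal division, the rich hyperedges receive at least half of every item counted by $\Lambda_\tau$. Thus

$$\frac{\Lambda_\tau}2\le\mathrm{cov}(P_\tau)-\sum_{A\in P_\tau}h_A=\sum_{A\in R_\tau}h_A-\mathrm{priv}_{S_\tau}(R_\tau).$$

By (3), it follows that $\Lambda_\tau\le2\sum_{A\in M_\tau}|h_A-\lambda|$. Now apply Lemma 4.4(1) and the inequality $\sum_{A\in M_\tau}Z_A\le\eta|M_\tau|/8+Y_\tau$ to get

$$\mathrm{err}(\tau)=O\Big(\frac1\tau\,\mathbb E\Big[\eta|M_\tau|+Y_\tau+\sum_{A\in M_\tau}(\alpha-\lambda+\gamma_A)\Big]\Big).$$

*Integration.* By (6), the first two terms integrate to O(δκ + ΔW).

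For the last term on [1 − Δ, 1 + Δ], extend the sum to all of $S_\tau$. By Lemma 4.4(3), its integral is O(ΔW).

On [0, 1 − Δ], each summand of the last term is O(1). Since $\eta\ge\delta^{1/3}$ there, (6) gives $\mathbb E|M_\tau|/\tau=O(\kappa e^{-c\delta^{-1/3}})=O(\delta\kappa)$. □

*Proof of Proposition 4.2.* By the last two lemmas, there is an absolute constant $C_0$ such that for all $\delta^{1/3}\le\Delta\le0.01$,

$$b\,(N(\Delta)-\kappa)\ge W-H(1+\Delta)-C_0(\delta\kappa+\Delta W),\tag{7}$$

$$b\,(N(\Delta)-\kappa)\ge K\delta\kappa-C_0(\delta\kappa+\Delta W).\tag{8}$$

Set $K:=4C_0$ and $\Delta_1:=\min\{0.01,\,1/(4C_0)\}$. Since W ≥ Kδκ, we have $C_0(\delta\kappa+\Delta_1W)\le W/2$.

If $H(1+\Delta_1)\le W/2$, then (7) gives $N(\Delta_1)\ge\kappa$.

Otherwise $\mathbb E|R_{1+\Delta_1}|\ge H(1+\Delta_1)>W/2$. As a(τ) is nonincreasing, a(τ) ≥ W/4 for all $\tau\le1+\Delta_1$. Applying (8) with $\Delta=\delta^{1/3}$ yields

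$$N(\Delta_1)\ge\kappa-4C_0\delta^{1/3}W+(\Delta_1-\delta^{1/3})\frac W4\ge\kappa$$

for sufficiently small δ. □

By Lemma 4.1 and Proposition 4.2, the family produced by the rounding procedure has expected size at least k. Its size is an integer no larger than $|\mathcal A|$, so it is at least k with probability at least $1/|\mathcal A|$. Ranks are computable by bipartite matching. Repeating the procedure therefore finds k hyperedges of rank at least λr ≥ αr − (K + 1)s in expected polynomial time. This proves the first part of Theorem 1.2.

### 4.4 An Integrality Gap Upper Bound

We construct blocks whose fractional matching number slightly exceeds an integer m, and in which any m + 1 hyperedges behave like independent random sets. Combining such blocks by the pigeonhole principle follows [She14, Proposition 5.1], which corresponds to m = 1. Define

$$\rho_m:=\frac m{m+1}\Big(1-\big(1-\tfrac1m\big)^{m+1}\Big).$$

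The first values are 1/2, 7/12 and 65/108. The sequence tends to α, but always stays below it.

**Lemma 4.7.** *For all m ≥ 2 we have $\rho_m\le\alpha-0.08/(m+1)$.*

*Proof.* Comparing power series term by term,

$$-(m+1)\ln\Big(1-\frac1m\Big)=1+\sum_{j\ge1}\Big(\frac1j+\frac1{j+1}\Big)m^{-j}\le1+\sum_{j\ge1}\frac{(3/2)^j}{j}m^{-j}.$$

Hence $(1-1/m)^{m+1}\ge e^{-1}(1-3/(2m))$. This gives $(m+1)(\alpha-\rho_m)\ge1-5/(2e)>0.08$. □

**Proposition 4.8.** *Let r be sufficiently large, $2\le m\le\sqrt r$, and $z:=4\sqrt{r\ln r}$. There is an r-MRkM instance of overlap at most r/m + z with a feasible LP, in which every solution has rank at most $\rho_mr+z+1$.*

*Proof.* On n := mr + 1 items, choose $r^6$ independent uniformly random subsets of size r. The following three properties hold together with probability 1 − o(1).

1. *Any two subsets share at most r/m + z items.* An intersection is hypergeometric with mean less than r/m. By Hoeffding's bound, it exceeds its mean by z with probability at most $e^{-2z^2/r}=r^{-32}$. There are at most $r^{12}$ pairs. In particular, the subsets are distinct.

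2. *Any m + 1 subsets cover at most $(m+1)(\rho_mr+z)+1$ items.* Their expected union has size
$$n\big(1-(1-r/n)^{m+1}\big)\le(m+1)\rho_mr+1.$$
Expose their (m + 1)r items one at a time. Transposing two possible values of the next item couples the completions so that their unions differ in size by at most 1. By Azuma's inequality, the union exceeds its mean by (m + 1)z with probability at most $e^{-(m+1)z^2/(2r)}=r^{-8(m+1)}$. There are at most $r^{6(m+1)}$ choices of subsets.

3. *Every item lies in at most $d(1+\frac1{2mr})$ subsets, where $d:=r^7/n$.* The degree of an item is binomial with mean $d\ge r^5$. By Chernoff's bound, each item fails with probability at most $e^{-r^2/12}$.

Fix a block with these properties. Giving each subset weight $1/\big(d(1+\frac1{2mr})\big)$ satisfies the item constraints, and the total weight is

$$m\cdot\frac{1+1/(mr)}{1+1/(2mr)}>m .$$

Take u disjoint copies of the block, with u large enough that their total weight is at least k := um + 1. Scaling the weights down gives a feasible LP solution.

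Any k hyperedges include m + 1 from a single block. By the second property, their rank is at most $\rho_mr+z+1$. □

Now let $500\sqrt{r\ln r}\le s\le r$, and take m := ⌈2r/s⌉. Then $2\le m\le\sqrt r$, m + 1 ≤ 4r/s, and z + 1 ≤ s/100. The instance of Proposition 4.8 has overlap at most s/2 + z ≤ s. By Lemma 4.7, each of its solutions has rank at most

$$\alpha r-\frac{0.08\,r}{m+1}+z+1\ \le\ \alpha r-\frac s{50}+\frac s{100}\ =\ \alpha r-\frac s{100}.$$

This proves the second part of Theorem 1.2.
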